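\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}

\title{No-Gap Second-Order Optimality Conditions beyond Gph-Regularity with Applications to Conic Bilevel Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Liu, Xu and Zhang obtained no-gap second-order conditions for nonsmooth constrained optimization when the constraint mapping is second-order gph-regular. We show that gph-regularity forces the directional derivative to be piecewise linear. It therefore excludes the Euclidean norm and projections onto nonpolyhedral cones, and for these the test along parabolas can accept a point that is not a local minimizer. We replace gph-regularity by a strictly weaker property, second-order tameness, and parabolas by curves $x^*+\sum_{j=0}^Nt^{1+j/N}p_j$. Under metric subregularity this gives a necessary and sufficient condition for quadratic growth, together with the exact growth modulus. Neither the objective nor the constraint set has to be second-order regular. We bound the order $N$ in terms of the nonpolyhedral part of the problem alone. The order $N=1$ suffices if there is no such part and $N=2$ suffices for one Euclidean norm, while $k$ norms can require $N=2^k$. As an application, we obtain no-gap conditions for bilevel programs with second-order cone, semidefinite or other convex semialgebraic constraint sets in the lower level, without uniqueness of the lower-level multipliers.
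\end{abstract}

\section{Introduction}

Second-order conditions decide optimality where first-order information is inconclusive, and the quadratic growth that they certify underlies much of stability and convergence analysis. A pair of such conditions has no gap if the necessary one turns into the sufficient one when a weak inequality is made strict. We seek such a pair for the problem
\[
(P)\qquad \min\ f(x)\quad{\rm s.t.}\quad G(x)\in K,
\]
where $f:\R^n\to\R$ and $G:\R^n\to\R^m$ are locally Lipschitz and $K\subseteq\R^m$ is closed and possibly nonconvex. We write $\Psi:=G^{-1}(K)$.

For smooth data and convex $K$, no-gap conditions hold under second-order regularity \cite{BCS,BS} or parabolic regularity \cite{MMS} of $K$. For nonconvex $K$, Gfrerer et al.\ \cite{GYZ} gave necessary conditions and Benko et al.\ \cite{B23,B26} gave sufficient ones, with curvature terms that differ in general. For second-order cone complementarity constraints, Chen et al.\ \cite{CYZZ} derived necessary conditions. In the semidefinite case, Liu and Pan \cite{LP} derived both kinds and closed the gap under an additional assumption.

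For nonsmooth data, the case $K=\R^m_-$ was treated in \cite{RS}. The closest work to ours is that of Liu, Xu and Zhang \cite{LXZ}. Their Theorem 3.5 and Corollary 3.8 give no-gap conditions along parabolas $x^*+td+\frac12t^2w$. They assume the metric subregularity constraint qualification (MSCQ), second-order epi-regularity of $f$, outer second-order regularity of $K$, and second-order gph-regularity of $G$. We show that the last assumption is polyhedral in nature (Proposition \ref{prop:structure}). In particular, the Euclidean norm does not satisfy it, contrary to \cite[Example 2.10]{LXZ}. The parabolic test itself breaks down as soon as one Euclidean norm is present (Example \ref{ex:lower}).

In this work we close the gap for nonpolyhedral data. We call a Lipschitz mapping \emph{second-order tame} if, for every $\eps>0$, it is locally within $\eps\|x-x^*\|^2$ of a semialgebraic mapping. This class is closed under composition. It contains every gph-regular mapping, as well as the Euclidean norm, eigenvalues of symmetric matrices, and projections onto the second-order and semidefinite cones. We test optimality along \emph{fractional parabolas} $x^*+\sum_{j=0}^Nt^{1+j/N}p_j$, along which tame mappings have derivatives that obey an exact chain rule. There are two main results.
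\begin{itemize}
\item For tame data satisfying the MSCQ, the test characterizes quadratic growth and gives its exact modulus (Theorem \ref{thm:main}). None of the three regularity assumptions of \cite{LXZ} is made.
\item The order $N$ has a bound that depends only on the nonpolyhedral cone occurring in the problem. It does not depend on the number of variables, the polyhedral constraints or the smooth data (Theorem \ref{thm:order}). The bound is exponential in the dimension of that cone, and this is unavoidable. For one Euclidean norm the right curves are $x^*+td+t^{3/2}u+t^2w$.
\end{itemize}

Several ingredients are known. Curve selection is a standard tool for the growth of semialgebraic functions \cite{DI,Pham}, and for semialgebraic data Theorem \ref{thm:main} follows quickly from it. What we add is the larger class of data, its relation to gph-regularity, and the upper and lower bounds on $N$. The upper bound uses the quantitative curve selection lemma of Basu and Roy \cite{BR}. Parabolas are known to suffice for generic semialgebraic problems \cite{DIL}. Scales between $t$ and $t^2$ appear in Penot's asymptotic second-order tangent cone \cite{Penot} and in Le's discussion of cusps \cite{Le}. Our term $t^{3/2}u$ is the counterpart of the square-root paths of Gauvin and Janin \cite{GJ}.

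Our application is to bilevel programming. In \cite{LXZ} the lower level is a nonlinear program that satisfies the Mangasarian--Fromovitz and constant rank constraint qualifications (MFCQ and CRCQ) and the strong second-order sufficient condition (SSOSC). We allow any closed convex semialgebraic constraint set. Given one more derivative of the constraint mapping, we need only Robinson's constraint qualification and uniform second-order growth in the lower level (Theorem \ref{thm:bp}). For strongly regular second-order cone and semidefinite lower levels no extra derivative is needed, and we bound $N$ (Theorem \ref{thm:fp}).

Section \ref{sec:pre} studies gph-regular and tame mappings. Section \ref{sec:opt} contains the optimality conditions for $(P)$ and the bounds on the order. Section \ref{sec:bp} treats bilevel programs, and Section \ref{sec:con} concludes.

\section{Preliminaries and second-order tameness}\label{sec:pre}

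We write $\|\cdot\|$ for the Euclidean norm, $\Pi_Q$ for the projection onto a closed convex set $Q$, $\mathcal T_K$ for the tangent cone, $\mathcal Jg$ for the Jacobian, and $a_+:=\max\{a,0\}$. A \emph{polyhedron} is a finite intersection of closed half-spaces, and a \emph{polyhedral set} is a finite union of polyhedra. Cones need not be convex. A mapping is $PC^2$ if it is locally a continuous selection of finitely many $C^2$ mappings.

We use three standard facts of semialgebraic geometry \cite{BCR}. Sets defined by first-order formulas from semialgebraic data are semialgebraic. A semialgebraic set-valued mapping with nonempty values has a semialgebraic selection. A bounded semialgebraic function of $t>0$ is, for small $t$, a convergent power series in $t^{1/N}$ for some $N\in\mathbb N$. We also need curve selection in the following form.

\begin{lemma}\label{lem:curve}
There is an absolute constant $c_0$ with the following property. Let $S\subseteq\R^k\times(0,\infty)$ be a Boolean combination of sign conditions on polynomials of degree at most $\Delta$, and let $(v_0,0)\in{\rm cl}\,S$. Then there are $N\le(c_0\Delta)^{4k+7}$ and a convergent power series $v(t)$ in $t^{1/N}$ such that $v(0)=v_0$ and $(v(t),t)\in S$ for all small $t>0$.
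\end{lemma}
\begin{proof}
By \cite[Theorem 4]{BR}, there is a semialgebraic path that starts at $(v_0,0)$, then lies in $S$, and has a Zariski closure of degree at most $(c_0\Delta)^{4(k+1)+3}$. Its last coordinate is strictly increasing near the start, so we may use it as the parameter. The path becomes $(\varphi(t^{1/N}),t)$ with $\varphi$ analytic, and we take $N$ minimal. The complex Zariski closure contains $(\varphi(s),s^N)$ for all small $s\in\mathbb C$. By minimality, the $N$ such points with $s^N=t$ are distinct for small $t>0$. They lie in one hyperplane, so $N$ is at most the degree.
\end{proof}

\begin{definition}[Second-order gph-regularity, \cite{LXZ}]
Let $g:\R^n\to\R^m$ be Lipschitz near $x^*$. Suppose that the directional derivative $g'(x^*;d)$ and
\[
g''(x^*;d,w):=\lim_{t\downarrow0}\frac{g(x^*+td+\frac12t^2w)-g(x^*)-tg'(x^*;d)}{\frac12t^2}
\]
exist for all $d,w$. Then $g$ is \emph{(second-order) gph-regular} at $x^*$ if, for all $d$ and all paths $w(t)$ with $tw(t)\to0$,
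\[
g(x^*+td+\tfrac12t^2w(t))=g(x^*)+tg'(x^*;d)+\tfrac12t^2g''(x^*;d,w(t))+o(t^2).
\]
\end{definition}

All $PC^2$ mappings are gph-regular \cite[Proposition 2.12]{LXZ}. For a gph-regular $g$ put $\psi_d(w):=\frac12g''(x^*;d,2w)$, a Lipschitz function of $w$. For every $d$ and $\eps>0$ there is $\delta>0$ such that
\begin{equation}\label{eq:unif}
\|g(x^*+t(d+v))-g(x^*)-tg'(x^*;d)-t^2\psi_d(v/t)\|\le\eps t^2\qquad(0<t\le\delta,\ \|v\|\le\delta).
\end{equation}
Indeed, a violating sequence $(t_k,v_k)\to0$ would give a violating path with $w(t_k)=2v_k/t_k$. Comparing \eqref{eq:unif} for two nearby directions reveals a rigid structure.

\begin{proposition}\label{prop:structure}
Let $g$ be gph-regular at $x^*$ and let $\eps>0$.
\begin{itemize}
\item[(i)] For every $d$, the space $\R^n$ is a finite union of polyhedra on each of which $\psi_d$ is within $\eps$ of an affine mapping.
\item[(ii)] A neighborhood of $0$ is covered by finitely many semialgebraic sets on each of which $g(x^*+h)-g(x^*)$ is within $\eps\|h\|^2$ of a polynomial mapping of degree at most two without constant term.
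\item[(iii)] The mapping $g'(x^*;\cdot)$ is piecewise linear.
\end{itemize}
\end{proposition}
\begin{proof}
(i) We prove the statement for the restriction of $\psi_d$ to a subspace $L$, for all $d$ and $\eps$, by induction on $\dim L$. The case $L=\{0\}$ is trivial.

Let $e\in L$ be a unit vector. Take $\delta$ from \eqref{eq:unif} for $d$, put $d^1:=d+\frac\delta2e$, and take $\delta_1\le\delta/2$ from \eqref{eq:unif} for $d^1$. Set $\eta:=2\delta_1/\delta$. Given $r\ge1/\eta$ and $\|w\|\le\eta r$, let $t:=\delta/(2r)$. Then $t\le\delta_1$ and $\|tw\|\le\delta_1$, so both estimates apply at the point $x^*+t(d^1+tw)$. Subtracting them and dividing by $t^2$ gives
\begin{equation}\label{eq:compare}
\|\psi_d(re+w)-ra-\psi_{d^1}(w)\|\le2\eps,\qquad a:=\tfrac2\delta\big(g'(x^*;d^1)-g'(x^*;d)\big).
\end{equation}
By induction, $L\cap e^\perp$ is a finite union of polyhedra $P_i$ on which $\psi_{d^1}$ is within $\eps$ of an affine mapping. By \eqref{eq:compare}, $\psi_d$ is within $3\eps$ of an affine mapping on each polyhedron
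\[
\{re+w:\ r\ge1/\eta,\ w\in P_i,\ \|w\|_1\le\eta r\}.
\]
The cone $\{re+w:w\in L\cap e^\perp,\ \|w\|_1<\eta r\}$ is open in $L$ and contains $e$. Finitely many such cones cover the unit sphere of $L$, and the corresponding polyhedra cover $L$ outside a bounded set. That set is covered by finitely many small cubes of $L$ on which $\psi_d$ is within $\eps$ of a constant. Since $\eps$ is arbitrary, the induction is complete.

(ii) Let $\|d\|=1$, take $\delta$ from \eqref{eq:unif}, and write $t:=\langle d,h\rangle\le\|h\|$. Let $P$ be a polyhedron from (i), with affine mapping $Aw+b$. On the semialgebraic set
\[
\{h:\ 0<t\le\delta,\ \|h-td\|<\delta t,\ (h-td)/t^2\in P\},
\]
the increment of $g$ is within $2\eps\|h\|^2$ of the polynomial $tg'(x^*;d)+A(h-td)+t^2b$. By compactness of the unit sphere, finitely many such sets and $\{0\}$ cover a neighborhood of $0$.

(iii) For every $d$, one of the sets in (ii) contains $t_kd$ for a sequence $t_k\downarrow0$. Hence $g'(x^*;d)$ is the value at $d$ of the linear part of one of finitely many polynomials. The mapping $g'(x^*;\cdot)$ is also continuous, so it is piecewise linear.
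\end{proof}

\begin{example}
By (iii), the Euclidean norm on $\R^n$, $n\ge2$, is not gph-regular at $0$. Neither is the projection onto a nonpolyhedral closed convex cone. For the norm this can also be seen directly. If $d,u$ are orthonormal, then $\|td+t^{3/2}u\|=t+\frac12t^2+o(t^2)$, whereas \eqref{eq:unif} with $\psi_d(w)=\langle d,w\rangle$ would give $t+o(t^2)$. The remainder in \cite[Example 2.10]{LXZ} is of order $t^3\|w(t)\|^2$, which need not be $o(t^2)$.
\end{example}

We now introduce a class that contains these mappings, and the curves along which we differentiate.

\begin{definition}[Second-order tameness]
A mapping $g$ is \emph{(second-order) tame} at $x^*$ if it is Lipschitz near $x^*$ and for every $\eps>0$ there is a semialgebraic mapping $\hat g$, not necessarily continuous, such that
\begin{equation}\label{eq:tame}
\|g(x)-\hat g(x)\|\le\eps\|x-x^*\|^2\quad\text{for all $x$ near $x^*$}.
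\end{equation}
A closed set $K$ is \emph{tame} at $y^*\in K$ if $\dist(\cdot,K)$ is tame at $y^*$.
\end{definition}

\begin{definition}[Fractional parabolas]
A \emph{fractional parabola of order} $N\in\mathbb N$ is a curve
\[
p(t)=\sum_{j=0}^Nt^{1+j/N}p_j,\qquad t\ge0,
\]
with vector coefficients $p_j$. Its \emph{direction} is $p_0$. We denote the space of these curves by $\cP_N$ and put $\cP:=\bigcup_N\cP_N$; the dimension will be clear from the context. For a closed set $K$ and $y^*\in K$, let
\[
\cP_K(y^*):=\{q\in\cP:\ \dist(y^*+q(t),K)=o(t^2)\}.
\]
\end{definition}

Note that $\cP_N\subseteq\cP_{N'}$ if $N$ divides $N'$. An element of $\cP$ that is $o(t^2)$ along some sequence $t_k\downarrow0$ is zero.

\begin{proposition}\label{prop:calculus}
\begin{itemize}
\item[(i)] Gph-regular mappings, locally Lipschitz semialgebraic mappings and closed semialgebraic sets are tame.
\item[(ii)] If $g$ is tame at $x^*$, then for every $p\in\cP$ there is a unique $Dg(x^*;p)\in\cP$ such that
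\[
g(x^*+p(t))=g(x^*)+Dg(x^*;p)(t)+o(t^2).
\]
In particular, $g$ is directionally differentiable at $x^*$.
\item[(iii)] If $g$ is tame at $x^*$ and $h$ is tame at $g(x^*)$, then $h\circ g$ is tame at $x^*$ and
\[
D(h\circ g)(x^*;p)=Dh\big(g(x^*);Dg(x^*;p)\big).
\]
Tuples of tame mappings and products of tame sets are tame.
\end{itemize}
\end{proposition}
\begin{proof}
(i) The first claim follows from Proposition \ref{prop:structure}(ii), after making the sets disjoint. The others are immediate.

(ii) Take $\hat g$ as in \eqref{eq:tame}. The function $t^{-1}(\hat g(x^*+p(t))-g(x^*))$ is semialgebraic and bounded for small $t$. Truncating its expansion gives $q_\eps\in\cP$ with
\[
\limsup_{t\downarrow0}t^{-2}\|g(x^*+p(t))-g(x^*)-q_\eps(t)\|\le\eps\|p_0\|^2.
\]
Hence $q_\eps$ and $q_{\eps'}$ differ only in the coefficient of $t^2$, and by at most $(\eps+\eps')\|p_0\|^2$. Their limit as $\eps\downarrow0$ is the required curve. Uniqueness is clear.

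(iii) Let $c$ be a common Lipschitz constant, and let $\hat g,\hat h$ be approximations as in \eqref{eq:tame}. Near $x^*$ we have $\|\hat g(x)-g(x^*)\|\le(c+1)\|x-x^*\|$. Inserting $h(\hat g(x))$ gives
\[
\|h(g(x))-\hat h(\hat g(x))\|\le\big(c+(c+1)^2\big)\eps\|x-x^*\|^2.
\]
The chain rule follows from (ii) and the Lipschitz continuity of $h$. The claim on tuples is clear. The distance to a product is the norm of the tuple of distances to the factors.
\end{proof}

\begin{example}\label{ex:rules}
The derivatives in (ii) are found by expanding in powers of $t$ and dropping the terms beyond $t^2$. If $g$ is $C^2$, then
\[
Dg(x^*;p)(t)=\mathcal Jg(x^*)p(t)+\tfrac12t^2\,p_0^T\nabla^2g(x^*)p_0 .
\]
Thus only two derivatives of smooth data are used, whatever the order $N$. The derivative of $\min\{x_1,\dots,x_n\}$ at $0$ selects the component of $p$ whose sequence of coefficients is lexicographically smallest. The derivative of the Euclidean norm at $0$ along $td+t^{3/2}u+t^2w$, $\|d\|=1$, is
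\[
t+t^{3/2}\langle d,u\rangle+t^2\Big(\langle d,w\rangle+\tfrac12\big(\|u\|^2-\langle d,u\rangle^2\big)\Big).
\]
For a closed convex semialgebraic set $K$, we have $q\in\cP_K(y^*)$ if and only if $D\Pi_K(y^*;q)=q$.
\end{example}

The last result of this section derives the tameness of a set from an error bound.

\begin{lemma}\label{lem:set}
Let $\Gamma$ be closed and $z^*\in\Gamma$. Let $\theta\ge0$ be a function that, near $z^*$, vanishes on $\Gamma$ and satisfies $\dist(z,\Gamma)\le\kappa\theta(z)$. Suppose that for every $\eps>0$ there is a semialgebraic $\hat\theta$ with $|\theta(z)-\hat\theta(z)|\le\eps\|z-z^*\|^2$ near $z^*$. Then $\Gamma$ is tame at $z^*$.
\end{lemma}
\begin{proof}
For a small closed ball $B$ around $z^*$, let $\hat\Gamma$ be the closure of $\{z\in B:\hat\theta(z)\le\eps\|z-z^*\|^2\}$. This semialgebraic set contains $\Gamma\cap B$, and $\dist(z,\Gamma)\le2\kappa\eps\|z-z^*\|^2$ on it. The points of $\Gamma$ and of $\hat\Gamma$ nearest to a point $z$ lie within $2\|z-z^*\|$ of $z^*$. Hence $0\le\dist(z,\Gamma)-\dist(z,\hat\Gamma)\le8\kappa\eps\|z-z^*\|^2$ near $z^*$.
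\end{proof}

\section{Optimality conditions for nonsmooth problems by fractional parabolas}\label{sec:opt}

In this section we first derive the no-gap conditions and then bound the order of the curves that must be tested. Fix $x^*\in\Psi$, put $\theta(x):=\dist(G(x),K)$, and let $L_f$ be a Lipschitz constant of $f$ near $x^*$. We say that $(P)$ is \emph{tame at $x^*$} if $f$ and $G$ are tame at $x^*$ and $K$ is tame at $G(x^*)$. In that case $\theta$ is tame at $x^*$.

\begin{definition}[MSCQ]
The MSCQ holds at $x^*$ if there is $\kappa>0$ such that $\dist(x,\Psi)\le\kappa\theta(x)$ for all $x$ near $x^*$.
\end{definition}

\begin{proposition}\label{prop:chain}
Suppose that $(P)$ is tame and satisfies the MSCQ at $x^*$. Then
\[
\cP_\Psi(x^*)=\{p\in\cP:\ DG(x^*;p)\in\cP_K(G(x^*))\}.
\]
Moreover, $p$ belongs to this set as soon as $\theta(x^*+p(t_k))=o(t_k^2)$ for some sequence $t_k\downarrow0$.
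\end{proposition}
\begin{proof}
Near $x^*$, the functions $\theta$ and $\dist(\cdot,\Psi)$ are bounded by constant multiples of each other. So both sets consist of the $p$ with $\theta(x^*+p(t))=o(t^2)$, that is, with $D\theta(x^*;p)=0$. Since $D\theta(x^*;p)\in\cP$, it suffices to check this along one sequence.
\end{proof}

We call the curves in this set \emph{admissible}. With $\inf\emptyset=+\infty$, define
\begin{equation}\label{eq:V}
V_N(d):=\inf\Big\{\lim_{t\downarrow0}\frac{Df(x^*;p)(t)}{t^2}:\ p\in\cP_N,\ p_0=d,\ DG(x^*;p)\in\cP_K(G(x^*))\Big\}
\end{equation}
and $V(d):=\inf_NV_N(d)$. The limit in \eqref{eq:V} is read off from the coefficients of $Df(x^*;p)$. It is the coefficient of $t^2$ if all earlier ones vanish, and otherwise it is $\pm\infty$ according to the sign of the first nonzero one. Thus \eqref{eq:V} is a problem in the $N$ vectors $p_1,\dots,p_N$. The critical cone is
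\[
\mathcal C(x^*):=\{d:\ G'(x^*;d)\in\mathcal T_K(G(x^*)),\ f'(x^*;d)\le0\}.
\]

If $f$ and $G$ are second-order directionally differentiable and $f'(x^*;d)=0$, then $2V_1(d)$ is the optimal value of the problem used in \cite[Corollary 3.8]{LXZ},
\begin{equation}\label{eq:parabolic}
\min_w\ f''(x^*;d,w)\quad{\rm s.t.}\quad G''(x^*;d,w)\in\mathcal T^2_K(G(x^*);G'(x^*;d)),
\end{equation}
where $\mathcal T^2_K$ is the outer second-order tangent set. The next lemma turns an almost feasible curve into an admissible one of the same order.

\begin{lemma}\label{lem:correct}
Suppose that $(P)$ is tame and satisfies the MSCQ at $x^*$. Let $v(t)$ be a convergent power series in $t^{1/N}$ with $v(0)=d$ such that
\[
f(x^*+tv(t))-f(x^*)\le\beta t^2+o(t^2),\qquad\theta(x^*+tv(t))\le\eta t^2+o(t^2).
\]
Then $V_N(d)\le\beta+L_f\kappa\eta$.
\end{lemma}
\begin{proof}
Write $tv(t)=p(t)+o(t^2)$ with $p\in\cP_N$. By the MSCQ there are $w_t$ with $x^*+p(t)+t^2w_t\in\Psi$ and $\|w_t\|\le\kappa\eta+o(1)$. Let $w_{t_k}\to w$ for some $t_k\downarrow0$, and put $\tilde p(t):=p(t)+t^2w$. Then $\tilde p\in\cP_N$ has direction $d$, and $\theta(x^*+\tilde p(t_k))=o(t_k^2)$. By Proposition \ref{prop:chain}, $\tilde p$ is admissible. Finally, $f(x^*+\tilde p(t))-f(x^*)\le(\beta+L_f\kappa\eta)t^2+o(t^2)$.
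\end{proof}

Quadratic growth holds at $x^*$ if there is $\gamma>0$ with $f(x)\ge f(x^*)+\gamma\|x-x^*\|^2$ for all $x\in\Psi$ near $x^*$. The supremum of such $\gamma$ is the \emph{growth modulus}. The growth rate in direction $d$ is
\[
\rho(d):=\liminf_{\substack{t\downarrow0,\ v\to d\\x^*+tv\in\Psi}}\frac{f(x^*+tv)-f(x^*)}{t^2}.
\]
It is half the second subderivative of $f$ restricted to $\Psi$, and its link with quadratic growth is classical \cite[Theorem 13.24]{RW}. The task is to compute it from $f$, $G$ and $K$ separately.

\begin{theorem}[No-gap second-order optimality conditions]\label{thm:main}
Suppose that $(P)$ is tame and satisfies the MSCQ at $x^*$. Then $\rho(d)=V(d)$ for every $d\in\R^n$, and the following assertions hold.
\begin{itemize}
\item[(i)] If $x^*$ is a local solution of $(P)$, then $V(d)\ge0$ for all $d$.
\item[(ii)] Quadratic growth holds at $x^*$ if and only if $V(d)>0$ for all $d\in\mathcal C(x^*)\setminus\{0\}$. In that case the growth modulus is $\min_{\|d\|=1}V(d)$.
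\end{itemize}
\end{theorem}
\begin{proof}
Let $p$ be admissible with $p_0=d$. By Proposition \ref{prop:chain} there are points $x_t=x^*+p(t)+o(t^2)$ in $\Psi$. They satisfy $(x_t-x^*)/t\to d$ and $f(x_t)-f(x^*)=Df(x^*;p)(t)+o(t^2)$. Hence $\rho(d)\le V(d)$.

Conversely, let $\beta>\rho(d)$ be real and let $\eps>0$. Choose semialgebraic $\hat f,\hat\theta$ and $\tau>0$ such that $|f-\hat f|\le\eps t^2$ and $|\theta-\hat\theta|\le\eps t^2$ at $x^*+tv$ whenever $0<t<\tau$ and $\|v-d\|<1$. Let $S$ be the set of these pairs $(v,t)$ for which
\[
\hat f(x^*+tv)-f(x^*)\le(\beta+\eps)t^2,\qquad\hat\theta(x^*+tv)\le\eps t^2.
\]
It is semialgebraic, and $(d,0)\in{\rm cl}\,S$ because $\rho(d)<\beta$. The curve given by Lemma \ref{lem:curve} satisfies the hypotheses of Lemma \ref{lem:correct} with the constants $\beta+2\eps$ and $2\eps$. So $V(d)\le\beta+2\eps(1+L_f\kappa)$, and therefore $V(d)\le\rho(d)$.

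Assertion (i) is now immediate. For (ii), we claim that
\[
\liminf_{x\to x^*,\ x\in\Psi\setminus\{x^*\}}\frac{f(x)-f(x^*)}{\|x-x^*\|^2}=\min_{\|d\|=1}\rho(d).
\]
The left side is at most $\rho(d)$ for every unit vector $d$. If a sequence $x^k$ realizes it, equality holds at any cluster point $d$ of $(x^k-x^*)/\|x^k-x^*\|$. If $x^*$ is isolated in $\Psi$, both sides are $+\infty$. This proves the claim. It remains to note that $\rho$ is positively homogeneous of degree two and equals $+\infty$ outside $\mathcal C(x^*)$.
\end{proof}

If the MSCQ fails, Theorem \ref{thm:main} still applies to the unconstrained tame function $\max\{f-f(x^*),\theta\}$. It then characterizes the essential local minimizers of second order studied in \cite{B23,B26}.

The assumption on $G$ in Theorem \ref{thm:main} is strictly weaker than that of \cite[Corollary 3.8]{LXZ}. For $f$ and $K$, tameness is a different kind of assumption from the one-sided regularity used there. It holds for every composition of $PC^2$ and Lipschitz semialgebraic mappings, and for every closed semialgebraic set, including the second-order cone and semidefinite complementarity sets. It does not cover every epi-regular function: an $\ell_r$-norm with irrational $r>1$ is epi-regular at $0$ but has no expansion as in Proposition \ref{prop:calculus}(ii).

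In the rest of this section we show that only finitely many orders need to be tested. We collect the nonpolyhedral part of the problem in one cone $C$.

\begin{theorem}[Order of the test curves]\label{thm:order}
Let $f$ and $G=(G_1,G_2)$ be gph-regular at $x^*$ with $G_2(x^*)=0$. Let $K=K_1\times C$, where $K_1$ is a polyhedral set and $C\subseteq\R^\nu$ is a closed semialgebraic cone described by polynomials of degree at most $\Delta\ge1$. Suppose that the MSCQ holds at $x^*$. Then Theorem \ref{thm:main} applies, and for every $d$ the following assertions hold.
\begin{itemize}
\item[(i)] $V(d)=\min\{V_N(d):\ N\le(c_0\Delta)^{4\nu+7}\}$.
\item[(ii)] If $C$ is a polyhedral set or $G_2'(x^*;d)=0$, then $V(d)=V_1(d)$.
\item[(iii)] If $C$ is the graph of the Euclidean norm on $\R^{\nu-1}$, then $V(d)=V_2(d)$.
\end{itemize}
\end{theorem}
\begin{proof}
The problem is tame by Proposition \ref{prop:calculus}(i), so $V=\rho$. Put $\Phi:=(f,G_1,G_2)$. After translating $f$, $G_1$ and $K_1$, we have $\Phi(x^*)=0$. We may assume that $\rho(d)<+\infty$. Fix a real $\beta>\rho(d)$ and $\eps>0$. There are $t_k\downarrow0$ and $v_k\to0$ such that $x^k:=x^*+t_k(d+v_k)\in\Psi$ and $f(x^k)\le\beta t_k^2$.

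\emph{Step 1: a polyhedral model.} Apply Proposition \ref{prop:structure}(i) to $\Phi$. After passing to a subsequence, all $v_k/t_k$ lie in one polyhedron $\{w:Mw\le\mu\}$ on which $\psi_d(w)$ is within $\eps$ of an affine mapping $Aw+b$. Likewise, all $G_1(x^k)$ lie in one convex polyhedral cone $K_0$ that is contained in $K_1$ near $0$. By \eqref{eq:unif},
\begin{equation}\label{eq:model}
\big\|t^{-1}\Phi(x^*+t(d+v))-\Phi'(x^*;d)-Av-tb\big\|\le2\eps t
\end{equation}
for all small $(v,t)$ with $t>0$ and $Mv\le t\mu$. Let $\Xi$ be the polyhedron of all $(v,a,z,y,t)$ such that
\[
t\ge0,\quad Mv\le t\mu,\quad a\le\beta t,\quad z\in K_0,\quad\|(a,z,y)-\Phi'(x^*;d)-Av-tb\|_\infty\le2\eps t.
\]
It contains the points $(v_k,\Phi(x^k)/t_k,t_k)$ for large $k$, and hence their limit $\zeta_0:=(0,\Phi'(x^*;d),0)$.

Let $\Sigma\subseteq\R^\nu\times\R_+$ be the projection of $\Xi$ onto the variables $(y,t)$; it is a polyhedron. Put $y_k:=G_2(x^k)/t_k$ and $e:=G_2'(x^*;d)$. Discarding finitely many $k$, we have
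\begin{equation}\label{eq:seq}
(y_k,t_k)\in\Sigma,\qquad y_k\in C,\qquad(y_k,t_k)\to(e,0).
\end{equation}

\emph{Step 2: lifting a curve from $\Sigma$.} Suppose that $y(t)$ is a convergent power series in $t^{1/N}$ such that
\begin{equation}\label{eq:goal}
y(0)=e,\qquad(y(t),t)\in\Sigma\ \text{ for small }t\ge0,\qquad\dist(y(t),C)=o(t).
\end{equation}
For $(y,t)\in\Sigma$, let $s(y,t)$ be the point of $\Xi$ over $(y,t)$ that is nearest to $\zeta_0$. The optimality conditions of this strictly convex quadratic program show that the graph of $s$ is a polyhedral set. So $s$ is affine on each of finitely many polyhedra covering $\Sigma$, and $s(e,0)=\zeta_0$. Every affine function of $(y(t),t)$ has constant sign for small $t>0$, so the curve stays in one of these polyhedra. Consequently
\[
s(y(t),t)=(v(t),a(t),z(t),y(t),t)
\]
is a convergent power series in $t^{1/N}$ with $v(0)=0$.

Put $x(t):=x^*+t(d+v(t))$ and $c_1:=2+2\sqrt{m+1}$. By \eqref{eq:model} and the definition of $\Xi$,
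\[
\|\Phi(x(t))-t\,(a(t),z(t),y(t))\|\le c_1\eps t^2.
\]
For small $t$ we have $ta(t)\le\beta t^2$, $tz(t)\in K_1$ and $\dist(ty(t),C)=o(t^2)$. Lemma \ref{lem:correct} gives
\[
V_N(d)\le\beta+c_1\eps(1+L_f\kappa).
\]
Since $\beta>\rho(d)$ and $\eps>0$ are arbitrary, it remains to find a curve \eqref{eq:goal} of the stated order.

\emph{Step 3: assertions (i) and (ii).} For (i), apply Lemma \ref{lem:curve} to $\{(y,t)\in\Sigma:y\in C,\ t>0\}\subseteq\R^\nu\times(0,\infty)$, using \eqref{eq:seq}. For (ii), take the segment from $(e,0)$ to some $(y_k,t_k)$. If $e=0$, its $y$-part lies in the cone $C$. If $C$ is a polyhedral set, one of its polyhedra contains infinitely many $y_k$ and hence $e$, and we choose such a $k$.

\emph{Step 4: assertion (iii).} By (ii) we may assume that $e\ne0$. For $y=(\bar y,y_\nu)$ let $q(y):=\|\bar y\|^2-y_\nu^2$. Then $q$ vanishes on $C$. As $e_\nu>0$, we also have $\dist(y,C)=O(|q(y)|)$ near $e$. Write $q(e+h)=\ell(h)+q(h)$ with $\ell$ linear. Near $(e,0)$, the polyhedron $\Sigma$ coincides with $(e,0)+T$, where $T$ is its tangent cone. With $h_k:=y_k-e$ we have $(h_k,t_k)\in T$ and $q(h_k)=-\ell(h_k)$. It suffices to find $u,w$ such that
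\begin{equation}\label{eq:uw}
(u,0)\in T,\qquad(w,1)\in T,\qquad\ell(u)=0,\qquad\ell(w)+q(u)=0.
\end{equation}
Indeed, $y(t):=e+t^{1/2}u+tw$ then has $q(y(t))=O(t^{3/2})$ and satisfies \eqref{eq:goal} with $N=2$.

The set $\{\ell(w):(w,1)\in T\}$ is a nonempty closed interval. If it contains $0$, then \eqref{eq:uw} holds with $u=0$. Otherwise, replacing $q$ and $\ell$ by their negatives if necessary, we may assume that the interval is bounded below by some $c>0$. Points with $t>0$ are dense in $T$, so $\ell(h)\ge ct$ for all $(h,t)\in T$. Hence $\ell(h_k)>0$, and every point of $T$ with $\ell\le0$ has the form $(u,0)$ with $\ell(u)=0$. Hoffman's error bound for linear inequalities \cite{Hoffman} gives such points $(u_k,0)$ with $\|u_k-h_k\|=O(\ell(h_k))$. Since $h_k\to0$,
\[
q(u_k)=q(h_k)+o(\ell(h_k))=-(1+o(1))\,\ell(h_k)<0
\]
for large $k$. Take any $(w,1)\in T$. Then $\ell(w)>0$, so \eqref{eq:uw} holds for a positive multiple $u$ of $u_k$.
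\end{proof}

Nonpolyhedral operations inside $f$ or $G$ can be moved into the cone $C$.

\begin{corollary}\label{cor:lift}
Let $K$ be a polyhedral set and let the MSCQ hold at $x^*$. Suppose that, near $x^*$, we have $f(x)=f_0(x,z(x))$ and $G(x)=G_0(x,z(x))$, where $z(x)=(z_1,\dots,z_k)$ is defined recursively by
\[
z_j=\pi_j\big(a_j(x,z_1,\dots,z_{j-1})\big),\qquad j=1,\dots,k.
\]
Assume that $f_0$, $G_0$ and the $a_j$ are gph-regular at $(x^*,0)$, that $a_j(x^*,0)=0$, and that the $\pi_j$ are Lipschitz, positively homogeneous and semialgebraic. Then Theorem \ref{thm:main} applies, and Theorem \ref{thm:order}(i) holds with $C=\gph\pi_1\times\dots\times\gph\pi_k$. Moreover, $V=V_1$ if $k=0$, and $V=V_2$ if $k=1$ and $\pi_1$ is the Euclidean norm.
\end{corollary}
\begin{proof}
The mappings $z(\cdot)$, $f$ and $G$ are tame by Proposition \ref{prop:calculus}. Consider the lifted problem of minimizing $f_0(x,z)$ subject to $G_0(x,z)\in K$ and $(a_j,z_j)\in\gph\pi_j$ for all $j$. By Lipschitz continuity and induction on $j$, the quantity $\|z-z(x)\|$ is at most a constant times $\sum_j\dist((a_j,z_j),\gph\pi_j)$. Hence the lifted problem inherits the MSCQ, and Theorem \ref{thm:order} applies to it. Its growth rate in direction $(d,z'(x^*;d))$ is $\rho(d)$. The $x$-part of each of its admissible curves is admissible for $(P)$, with the same order and the same objective value in \eqref{eq:V}. The assertions follow.
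\end{proof}

The next example shows that parabolas do not suffice for one norm, and that the bound in Theorem \ref{thm:order}(i) must be exponential in $\nu$.

\begin{example}\label{ex:lower}
Fix $k\ge1$ and $\gamma>0$. For $x\in\R^2$ let $r_0:=x_2$ and $r_j:=\|(x_1,r_{j-1})\|-x_1$ for $j=1,\dots,k$. Consider at $x^*=0$ the unconstrained problem with
\[
f(x):=\gamma\|x\|^2-b_k(x),\qquad b_k(x):=\big(\min\{r_k,\ \|x\|^2-r_k\}\big)_+ .
\]
Corollary \ref{cor:lift} applies with $\nu=3k$ and $\Delta=2$. Note that $0\le b_k\le\min\{r_k,\frac12\|x\|^2\}$, and that $r_k$ vanishes exactly on the ray $\R_+\times\{0\}$. By induction on $k$,
\begin{equation}\label{eq:rk}
r_k=2x_1\Big(\frac{x_2}{2x_1}\Big)^{2^k}(1+o(1))\qquad\text{as }x_2/x_1\to0,\ x_1>0.
\end{equation}

Let $p\in\cP_N$, where $2^k$ does not divide $N$. We claim that $b_k(p(t))=o(t^2)$. This is clear if $p_0=0$. If $p_0$ is not on the ray, then $r_k>\|x\|^2$ along $p$ for small $t$, so $b_k=0$. In the remaining case, \eqref{eq:rk} shows that $r_k$ either vanishes along $p$ or has exact order $t^{1+2^kj/N}$ for some $j\in\{1,\dots,N\}$. This exponent is not $2$. If it is larger, then $b_k\le r_k=o(t^2)$, and if it is smaller, then $b_k=0$. Therefore
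\[
V_N(d)=\gamma\|d\|^2\quad\text{for all $d$, whenever $2^k$ does not divide $N$}.
\]
On the other hand, choose $\sigma>0$ with $2(\sigma/2)^{2^k}=\frac12$. Along $(t,\sigma t^{1+2^{-k}})$ we have $r_k=\frac12t^2+o(t^2)$, and so $V_{2^k}((1,0))=\gamma-\frac12$.

Thus for $0<\gamma<\frac12$ every test of order less than $2^k$ indicates quadratic growth, although $0$ is not a local minimizer. Already for $k=1$, the function $f$ has the same derivatives $f'(0;d)$ and $f''(0;d,w)$ as $\gamma\|x\|^2$. Hence no condition stated in terms of these derivatives alone can characterize quadratic growth in this class.
\end{example}

\section{Optimality conditions for the conic bilevel problem}\label{sec:bp}

In this section we consider the bilevel program
\[
(BP)\qquad\min\ F(x,y)\quad{\rm s.t.}\quad G(x,y)\in K,\quad y\text{ solves }(P_x),
\]
with the lower-level problem
\[
(P_x)\qquad\min_y\ f(x,y)\quad{\rm s.t.}\quad g(x,y)\in Q.
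\]
Here $K$ is a polyhedral set, $Q$ is a closed convex semialgebraic set, $F,G$ are $C^2$, and $f,g$ are $C^3$. Write $z=(x,y)$. The KKT conditions of $(P_x)$ are $R_1=0$ and $R_2=0$, where
\[
R_1(z,\xi):=\nabla_yf(z)+\mathcal J_yg(z)^T\xi,\qquad R_2(z,\xi):=g(z)-\Pi_Q(g(z)+\xi).
\]
Let $(z^*,\xi^*)$ satisfy them, with $z^*=(x^*,y^*)$ and $G(z^*)\in K$. Denote by $(P_{x,a,b})$ the problem of minimizing $f(x,y)-\langle a,y\rangle$ over $Y(x,b):=\{y:g(x,y)-b\in Q\}$. We use the following assumptions.
\begin{itemize}
\item[(A1)] Robinson's constraint qualification holds at $y^*$ for $(P_{x^*})$.
\item[(A2)] Uniform second-order growth holds. That is, there are $\alpha>0$ and a neighborhood $\mathcal Y$ of $y^*$ such that, for $(x,a,b)$ near $(x^*,0,0)$, every KKT point $y\in\mathcal Y$ of $(P_{x,a,b})$ satisfies
\[
f(x,y')-f(x,y)-\langle a,y'-y\rangle\ge\alpha\|y'-y\|^2\quad\text{for all }y'\in Y(x,b)\cap\mathcal Y.
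\]
\item[(A3)] The KKT system is strongly regular. That is, for $(x,r)$ near $(x^*,0)$, the equation $(R_1,R_2)(x,y,\xi)=r$ has a unique solution $(y,\xi)$ near $(y^*,\xi^*)$, and this solution is Lipschitz in $(x,r)$.
\end{itemize}
For nonlinear programs, the MFCQ and SSOSC imply (A1) and (A2) \cite[Proposition 5.37]{BS}. For second-order cone and semidefinite programs, constraint nondegeneracy and the corresponding SSOSC imply (A1)--(A3) \cite{BRam,Sun}. The following lemma is a form of the H\"older stability result \cite[Theorem 5.17]{BS}.

\begin{lemma}\label{lem:stable}
Suppose that (A1) and (A2) hold. Then there are $M,c>0$ and a continuous mapping $y(\cdot)$ on a closed ball around $x^*$, with $y(x^*)=y^*$, such that $y(x)$ is the only KKT point and the only local solution of $(P_x)$ near $y^*$, and has a multiplier of norm at most $M$. Moreover, for all $z$ near $z^*$ and all $\xi$,
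\begin{equation}\label{eq:eb}
\|y-y(x)\|\le cR(z,\xi),\qquad\text{where }R:=\|R_1\|+\|R_2\|^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
By (A1), there is $c'>0$ such that
\begin{equation}\label{eq:rob}
\dist(y,Y(x,b))\le c'\dist(g(x,y)-b,Q)
\end{equation}
near $(x^*,y^*,0)$, and local solutions near $y^*$ are KKT points with uniformly bounded multipliers \cite[Theorems 2.87 and 3.9, Proposition 4.43]{BS}. By (A2), $y^*$ is a strict local solution of $(P_{x^*})$. Together with \eqref{eq:rob}, this shows that minimizers of $(P_x)$ over a small closed ball around $y^*$ exist and tend to $y^*$ as $x\to x^*$. They are therefore KKT points, and (A2) allows only one KKT point in $\mathcal Y$. This defines $y(x)$. Continuity follows from uniqueness, since limits of KKT points with bounded multipliers are KKT points.

It suffices to prove \eqref{eq:eb} when $R$ is small. Put $b:=R_2$ and $a:=R_1+\mathcal J_yg(z)^Tb$. Then $g(z)-b=\Pi_Q(g(z)+\xi)$, and $\xi+b$ is normal to $Q$ at this point. So $y$ is a KKT point of $(P_{x,a,b})$. By \eqref{eq:rob}, choose $y'\in Y(x,b)$ within $c'\|b\|$ of $y(x)$, and $y''\in Y(x,0)$ within $c'\|b\|$ of $y$. From $f(x,y(x))\le f(x,y'')$ we get $f(x,y')-f(x,y)\le O(\|b\|)$. Now (A2) gives
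\[
\alpha\|y'-y\|^2\le O(\|b\|)+\|a\|\,\|y'-y\|.
\]
Hence $\|y'-y\|=O(\|a\|+\|b\|^{1/2})$, and \eqref{eq:eb} follows.
\end{proof}

Let $\Gamma$ be the graph of $y(\cdot)$ and $\Omega:=\{z\in\Gamma:G(z)\in K\}$. In line with \cite[Lemma 4.1]{LXZ}, we call $z^*$ a \emph{bi-local solution} of $(BP)$ if it is a local solution of the implicit reformulation
\[
(SP)\qquad\min\ F(z)\quad{\rm s.t.}\quad z\in\Omega .
\]
Our constraint qualification for the upper level is the following.
\begin{itemize}
\item[(A4)] There is $\kappa>0$ such that $\dist(z,\Omega)\le\kappa\dist(G(z),K)$ for all $z\in\Gamma$ near $z^*$.
\end{itemize}
It holds trivially if there are no upper-level constraints. If $y(\cdot)$ is Lipschitz, as it is in \cite{LXZ}, then (A4) is equivalent to the MSCQ assumed there, and quadratic growth in $z$ is equivalent to quadratic growth in $x$.

\subsection{Second-order conditions without uniqueness of the multipliers}

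Under (A1) and (A2) the mapping $y(\cdot)$ need not be Lipschitz, so we work with its graph.

\begin{proposition}\label{prop:graph}
Suppose that (A1) and (A2) hold and that $g$ is $C^4$. Then $\Gamma$ is tame at $z^*$. A curve $p\in\cP$ belongs to $\cP_\Gamma(z^*)$ if and only if there are polynomials $z(t),\xi(t)$ in some power $t^{1/N}$ such that
\begin{equation}\label{eq:jet}
z(t)=z^*+p(t)+o(t^2),\qquad R_1(z(t),\xi(t))=o(t^2),\qquad R_2(z(t),\xi(t))=o(t^4).
\end{equation}
\end{proposition}
\begin{proof}
Let $\hat R$ be obtained from $R$ by replacing $f$ and $g$ with their Taylor polynomials at $z^*$ of degrees three and four. It is continuous and semialgebraic. Since $\Pi_Q$ is nonexpansive and $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$,
\begin{equation}\label{eq:Rhat}
\max_{\|\xi\|\le M}|R(z,\xi)-\hat R(z,\xi)|=o(\|z-z^*\|^2).
\end{equation}
By Lemma \ref{lem:stable} and \eqref{eq:Rhat}, the function $\min_{\|\xi\|\le M}R(\cdot,\xi)$ satisfies the hypotheses of Lemma \ref{lem:set}. So $\Gamma$ is tame.

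If \eqref{eq:jet} holds, then $p\in\cP_\Gamma(z^*)$ by \eqref{eq:eb}. Conversely, let $p\in\cP_\Gamma(z^*)$. Taking a nearest point of $\Gamma$ and its multiplier, we see from \eqref{eq:Rhat} that
\[
\min\big\{\|z-z^*-p(t)\|+\hat R(z,\xi):\ \|z-z^*\|\le1,\ \|\xi\|\le M\big\}=o(t^2).
\]
A semialgebraic selection of minimizers is a convergent power series in some $t^{1/N}$, and it satisfies \eqref{eq:jet} by \eqref{eq:Rhat}. Since $R_1$ and $R_2$ are locally Lipschitz, we may drop its terms beyond $t^4$.
\end{proof}

For a direction $d$ in the space of $z$, let $W(d)$ be the infimum of
\[
\tfrac12d^T\nabla^2F(z^*)d+\lim_{t\downarrow0}t^{-2}\nabla F(z^*)^Tp(t)
\]
over all $p\in\cP$ with $p_0=d$ for which \eqref{eq:jet} is solvable and
\begin{equation}\label{eq:upper}
\dist\big(G(z^*)+\mathcal JG(z^*)p(t)+\tfrac12t^2d^T\nabla^2G(z^*)d,\ K\big)=o(t^2).
\end{equation}
Apart from $K$ and $Q$, this value depends only on derivatives of the data at $z^*$. It does not involve $y(\cdot)$.

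\begin{theorem}[Second-order necessary and sufficient conditions]\label{thm:bp}
Suppose that (A1), (A2) and (A4) hold and that $g$ is $C^4$.
\begin{itemize}
\item[(i)] If $z^*$ is a bi-local solution of $(BP)$, then $W(d)\ge0$ for all $d$.
\item[(ii)] Quadratic growth holds for $(SP)$ at $z^*$ if and only if $W(d)>0$ for all $d\ne0$. In that case the growth modulus is $\min_{\|d\|=1}W(d)$.
\end{itemize}
\end{theorem}
\begin{proof}
Write the constraint of $(SP)$ as $(G(z),z)\in K\times\Gamma$. This problem is tame at $z^*$ by Propositions \ref{prop:calculus} and \ref{prop:graph}. To verify the MSCQ, move from $z$ to a nearest point of $\Gamma$, and then use (A4) and the Lipschitz continuity of $G$. By Example \ref{ex:rules} and Proposition \ref{prop:graph}, the admissible curves are described by \eqref{eq:jet} and \eqref{eq:upper}, and $V=W$. Now apply Theorem \ref{thm:main}.
\end{proof}

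The fourth derivatives of $g$ do affect optimality. For $0\le\lambda\le1$, consider the lower-level problem of minimizing $y_2+\frac12y_1^2$ subject to $y_2\ge0$ and $y_2\ge x^2y_1+\lambda x^4$. It satisfies the MFCQ and SSOSC at the origin, and $y(x)=(-\lambda x^2,0)$. With $F=y_1+\frac12x^2$, the origin is a bi-local solution exactly when $\lambda\le\frac12$.

\subsection{Second-order conditions under strong regularity}

Under (A3), the original smoothness assumptions suffice and we can use the first-order reformulation
\[
(FP)\qquad\min_{z,\xi}\ F(z)\quad{\rm s.t.}\quad G(z)\in K,\quad R_1(z,\xi)=0,\quad R_2(z,\xi)=0.
\]
Let $V_N^{FP}$ denote the values \eqref{eq:V} for $(FP)$ at $(z^*,\xi^*)$.

Let $Q$ be a product of a polyhedron, second-order cones and cones of positive semidefinite matrices. Put $w^*:=g(z^*)+\xi^*$, with blocks $w_j^*$. We call a second-order cone block \emph{singular} if $w_j^*=0$, and then let $\sigma_j$ be its dimension. We call a semidefinite block \emph{singular} if $m_j:=\dim\ker w_j^*\ge2$, and then let $\sigma_j:=m_j(m_j+1)/2$. Let $\sigma$ be the sum of the $\sigma_j$ over the singular blocks, and let $\Delta$ be the largest of $2$ and the numbers $m_j$. Set
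\[
\bar N:=(c_0\Delta)^{8\sigma+7}\ \text{ if }\sigma>0,\qquad\bar N:=1\ \text{ if }\sigma=0.
\]

\begin{theorem}\label{thm:fp}
Suppose that $Q$ has this form and that (A1)--(A4) hold. If $z^*$ is a bi-local solution of $(BP)$, then $V_N^{FP}(d)\ge0$ for all $d$ and $N$. Quadratic growth holds for $(SP)$ at $z^*$ if and only if $V_N^{FP}(d)>0$ for all $d\ne0$ and all $N\le\bar N$.
\end{theorem}
\begin{proof}
By (A3) and Lemma \ref{lem:stable}, the KKT pairs near $(y^*,\xi^*)$ are given by a Lipschitz mapping $(y(x),\xi(x))$, and
\[
\|(y,\xi)-(y(x),\xi(x))\|=O(\|R_1\|+\|R_2\|).
\]
With (A4), this gives the MSCQ for $(FP)$. It also shows that local optimality and quadratic growth for $(SP)$ are equivalent to the same properties for $(FP)$. It remains to write each block of $\Pi_Q$ near $w^*$ in the form required by Corollary \ref{cor:lift}.

The projection onto a polyhedron is piecewise affine. For a second-order cone and $w=(w_0,\bar w)$ with $\bar w\ne0$,
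\begin{equation}\label{eq:soc}
\Pi(w)=\tfrac12\sum_{\pm}(w_0\pm\|\bar w\|)_+\,\big(1,\pm\bar w/\|\bar w\|\big).
\end{equation}
Near a point with $\bar w=0\ne w_0$ the projection is linear. So it is $PC^2$ near every nonzero point. For a singular block we take the projection itself as one of the $\pi_j$.

For a semidefinite block and $w$ near $w_j^*$, let $E(w)$ be the spectral projector for the eigenvalues close to the positive eigenvalues of $w_j^*$. Let the columns of $U(w)$ be an orthonormal basis of the invariant subspace for the $m_j$ eigenvalues close to zero. The mapping $E$ is analytic, and $U$ can be chosen analytic. Then
\[
\Pi(w)=wE(w)+U(w)\,\Pi_{\mathbb S^{m_j}_+}\big(U(w)^TwU(w)\big)\,U(w)^T,
\]
where $\mathbb S_+^{m_j}$ is the semidefinite cone of order $m_j$, and $U(w)^TwU(w)$ vanishes at $w_j^*$. If $m_j\le1$, this expression is $PC^2$. Otherwise we take $\Pi_{\mathbb S_+^{m_j}}$ as one of the $\pi_j$.

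The graph of the projection onto a self-dual cone $L$ is $\{(a,u):u\in L,\ u-a\in L,\ \langle u,u-a\rangle=0\}$. Describing semidefiniteness by principal minors, we see that $\prod_j\gph\pi_j\subseteq\R^{2\sigma}$ is given by polynomials of degree at most $\Delta$. Corollary \ref{cor:lift} and Theorem \ref{thm:main} complete the proof.
\end{proof}

For a nonlinear program in the lower level we have $\sigma=0$, and Theorem \ref{thm:fp} reduces to the parabolic conditions of \cite[Theorem 4.10]{LXZ}. Under the MFCQ, SSOSC and CRCQ, the mapping $y(\cdot)$ is gph-regular \cite[Lemma 4.2]{LXZ}, and Theorem \ref{thm:order}(ii) likewise recovers \cite[Theorem 4.9]{LXZ}. Our final example shows that these parabolic conditions do not carry over to conic lower levels.

\begin{example}
Let $x\in\R^2$, let $L\subset\R^3$ be the second-order cone, and let $y=(y^0,y^1,y^2)$ with $y^j=(y^j_0,\bar y^j)\in\R^3$. Put $\phi_j(x):=(-x_1-\frac j2\|x\|^2,\ x)$. For $\gamma>0$, consider
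\begin{align*}
\min_{x,y}\quad&\gamma\|x\|^2-2y^0_0+4y^1_0-2y^2_0\\
{\rm s.t.}\quad&y\in\arg\min\Big\{\tfrac12\textstyle\sum_{j=0}^2\|y^j-\phi_j(x)\|^2:\ y^0,y^1,y^2\in L\Big\}.
\end{align*}
The lower level is a projection problem and there are no upper-level constraints, so (A1)--(A4) hold at the origin. In the notation of Example \ref{ex:lower}, formula \eqref{eq:soc} gives $y^j_0(x)=\frac12(r_1-\frac j2\|x\|^2)_+$. Hence
\[
F(x,y(x))=\gamma\|x\|^2-b_1(x).
\]
An admissible parabola of $(FP)$ with direction $d\ne0$ has $d_x\ne0$, and by Example \ref{ex:lower} its objective value is $\gamma\|d_x\|^2$. So the parabolic test \eqref{eq:parabolic} is passed strictly for every $\gamma>0$. Along $x=(t,t^{3/2})$, however, the objective is $(\gamma-\frac12)t^2+o(t^2)$. Since $b_1\le\frac12\|x\|^2$, quadratic growth holds exactly when $\gamma>\frac12$, and the origin is not a bi-local solution when $\gamma<\frac12$.
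\end{example}

\section{Conclusions}\label{sec:con}

Second-order gph-regularity confines a mapping to polyhedral first-order behavior, and outside that class parabolas can miss every descent curve. For second-order tame data satisfying the MSCQ, fractional parabolas give no-gap conditions and the exact growth modulus. The order required is controlled by the nonpolyhedral part of the problem: it is one if that part is absent, two for a single Euclidean norm, and exponential in its dimension in the worst case. These results extend the no-gap theory of bi-local solutions to conic lower-level problems. We have not determined the best base of the exponential bound.

\end{document}
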